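# Certifying Dithered Plans with One Missing Input: A Kakeya Trichotomy for the Cost of a Lipschitz Declaration

Claude

*Autonomous unpublished manuscript*

## Abstract

Reachable tubes computed from one-step transitions rely on a declared Lipschitz bound $L$ for the model error, which data cannot confirm. We ask what it costs to declare this bound very conservatively, or not at all. We consider discrete-time control-affine systems with a known real-analytic input matrix, an unknown state-dependent error, bounded observation noise, a random initial state and a random input dither. The task is to certify, at a prescribed risk, a fixed plan with sufficient clearance. Suppose the system has order $s$ and one input fewer than it has degrees of freedom. We prove that the optimal number of transitions is of order $L^s$, $(\log L)^s$ or $1$, according to whether the map from configurations to input planes has generic rank zero, one or at least two. In the last case a finite random sample gives a certificate that is sound for every measurable error, with no declaration. The lower bounds hold against adaptive sampling and come from errors that steer the state into a Besicovitch set. With more missing inputs we obtain partial results. For a forward-Euler quadrotor the number is unbounded but $L^{o(1)}$, a bound that follows from the three-dimensional Kakeya theorem and implies its Minkowski form.

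## 1 Introduction

A control sequence designed in simulation should be checked before it runs on hardware, often from isolated transitions of the real system. Huang et al. (2026) proved a trilemma for this task: no deterministic certifier can combine worst-case soundness, finite tube width and an unrestricted model error. Their certifier, ForeReach, therefore takes a Lipschitz bound as side information. They also show that an incorrect bound can pass their consistency test and produce a false certificate. Declaring a much larger bound $L$ is expensive. A worst-case certificate must exclude a bump of radius about $1/L$ anywhere in the initial set, which takes order $L^n$ transitions in dimension $n$.

Randomness suggests a way out. A random sample can show that the model is accurate outside a set of small volume, and a randomly dithered plan should rarely visit such a set. The difficulty is that the unknown error also controls where the state goes. In an underactuated system, one step of dither spreads the state only over a flat piece of the input plane. An error below the noise level can translate these pieces into a thin set, on which a large error is hidden. Whether this is possible is a Kakeya problem: how small can a set be if it contains a translate of each piece?

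Parallel pieces can be stacked in a few thin slabs. Hyperplanes that turn with one parameter can be compressed by a logarithmic factor. Hyperplanes that turn with two parameters cannot be compressed beyond a constant factor. We show that these three regimes determine the cost of certification over any fixed horizon longer than the order of the system.

Our results assume a known analytic input matrix, an error that depends only on the state, and an initial state and dither with bounded densities.

- With one missing input, we determine the optimal number of transitions, as a function of $L$, up to constant factors. The declaration can be dropped exactly when the input plane turns with at least two parameters.
- With any number of missing inputs, constant input matrices are the worst case, and underactuated single-input systems always need a declaration. Almost every affine perturbation of an input matrix in graph form needs none if more than half of the directions are actuated.
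- A simple validation test attains all our upper bounds. It can be added to ForeReach, and its soundness does not depend on the bound used to build the envelope being correct.

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

**Sets.** We write $|A|$ for Lebesgue measure and $A^\delta$ for the open $\delta$-neighborhood of $A$. Vector norms are Euclidean. For $\delta\in\{1/2,1/3,\dots\}$, a *$\delta$-set* is a union of cubes of the grid of side $\delta$ in the unit cube. A *$0$-set* is any measurable subset of the unit cube. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the system and task, but not on $L$ or $\delta$.

**Besicovitch sets.** A Besicovitch set is a bounded subset of $\mathbb R^\ell$ that contains a unit segment in every direction. The Minkowski form of the Kakeya conjecture states that every such set satisfies $|B^\delta|=\delta^{o(1)}$.

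### 2.2 Problem Setup

**Dynamics and observations.** Configurations lie in a box, normalized to $\Omega=(0,1)^d$. A system of order $s\ge1$ has state $x_t=(q_t,\dots,q_{t+s-1})$, of dimension $n=sd$, and dynamics

$$q_{t+s}=f(x_t)+G(q_t)(u_t+\xi_t)+r(x_t).\tag{1}$$

The map $f$ and the $d\times m$ matrix $G$ are known. The plan is $(u_0,\dots,u_{T-1})$, the dither is $\xi_t$, and the residual $r:\Omega^s\to\mathbb R^d$ is unknown. Trajectories are stopped when they leave $\Omega^s$.

For $s=1$, Eq. (1) is a control-affine model with an error in every state coordinate. For $s=2$, it includes forward-Euler mechanical systems with unknown forces that depend on position and velocity.

A certifier chooses states $z_i\in\Omega^s$, possibly at random and adaptively. The transition from $z_i$ reveals a vector $\tilde r_i$ with $\|\tilde r_i-r(z_i)\|\le\sigma$. The noise is otherwise arbitrary.

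**Certification task and guarantees.** Fix a Borel safe set $\mathcal S\subseteq\Omega^s$. The *risk* of $r$ is the probability that $x_t\notin\mathcal S$ for some $t\le T$.

**Assumption 1.** The following hold throughout.

1. The map $f$ is Lipschitz. The matrix $G$ is real-analytic and has rank $m$ near $\overline\Omega$, with $1\le m<d$.
2. The variables $x_0,\xi_0,\xi_1,\dots$ are independent and have bounded densities. The $\xi_t$ have a common law with bounded support $\Xi$.
3. We have $\sigma>0$, $T\ge s+1$, $0<\alpha<1$ and $0<\beta<1/2$.
4. The plan has clearance. For all possible initial states and dithers, the trajectory stays in $\mathcal S$ if $r(x_t)$ is replaced by any disturbance of norm at most $4\sigma$.

A residual is *admissible* if it is $L$-Lipschitz. For $L=\infty$, every Borel residual is admissible. We require two properties, for every choice of the noise.

- *Soundness:* if $r$ is admissible and has risk above $\alpha$, the plan is certified with probability at most $\beta$.
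- *Informativeness:* if $r$ is admissible and $\sup\|r\|\le\sigma$, the plan is certified with probability at least $1-\beta$.

Let $N(L)$ be the least number of transitions that allows both. It measures the cost of confirming an accurate model. Section 4 also treats models that must first be learned.

**Turning rank.** The number of missing inputs is $c=d-m$. The input plane $\gamma(q)=\operatorname{range}G(q)$ defines an analytic map into the Grassmannian of $m$-planes. The *turning rank* $k$ is the maximal rank of its differential. This rank is attained outside a closed null set.

## 3 Information Limits for Dithered Plans

**Theorem 1 (Trichotomy).** Under Assumption 1, let $c=1$. As $L\to\infty$,

$$N(L)\asymp\begin{cases}L^s,&k=0,\\ (\log L)^s,&k=1,\\ 1,&k\ge2.\end{cases}$$

Moreover, $N(\infty)<\infty$ if and only if $k\ge2$. If $d\gamma$ has rank at least two at every point of $\overline\Omega$, then

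$$N(\infty)\le C\,T^2\alpha^{-2}\log(1/\beta),$$

where $C$ depends only on $G$, $s$ and the laws of $x_0$ and $\xi_0$.

The exponent of $\log L$ does not grow with the horizon. The residual can compress the state distribution at every step, but we prove that it cannot compress the distribution of input planes. Successive compressions therefore do not accumulate.

**Theorem 2 (Any number of missing inputs).** Under Assumption 1, the following hold.

1. Always $N(L)\lesssim L^{sc}$. If $k<c$, then $N(L)\gtrsim L^{s(c-k)}$. In particular, a constant $G$ gives $N(L)\asymp L^{sc}$.
2. If $k=c$, then $N(L)\gtrsim(\log L)^{s/c}$. Hence $N(\infty)=\infty$ whenever $k\le c$, and in particular whenever $m=1$.
3. Let $m>c$, let $A_0(q)$ be an analytic $c\times m$ matrix, and put
$$G(q)=\begin{pmatrix}I_m\\ A_0(q)+\sum_{l=1}^d q^{(l)}B_l\end{pmatrix},$$
where $q^{(l)}$ are the coordinates of $q$. For Lebesgue-almost every $(B_1,\dots,B_d)$, every task satisfying Assumption 1 has $N(\infty)<\infty$.

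Call a system *thrust-vectored in $\mathbb R^\ell$*, with $\ell\ge2$, if $q=(p,\vartheta)\in\mathbb R^\ell\times\mathbb R^{d-\ell}$ and

$$\gamma(q)=\mathbb R\,e(\vartheta)\times\mathbb R^{d-\ell},$$

where $e$ is an analytic map into the unit sphere with generic rank $\ell-1$. The attitude $\vartheta$ is fully actuated and steers a single thrust direction. Here $k=c=\ell-1$.

**Theorem 3 (Thrust-vectored systems).** Under Assumption 1, a system that is thrust-vectored in $\mathbb R^3$ has $N(L)\to\infty$ and $N(L)=L^{o(1)}$. For any $\ell\ge2$, the bound $N(L)=L^{o(1)}$ for one thrust-vectored system and task implies the Minkowski form of the Kakeya conjecture in $\mathbb R^\ell$.

The upper bounds follow from the next section. The lower bounds are proved in Appendix E.

## 4 Method

The method needs to know that small sets are rarely visited, whatever the residual does. A *dithered process* is any process started from $x_0$ with

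$$q_{t+s}=a_t+G(q_t)\xi_t,$$

where $a_t$ is a measurable function of $x_0,\xi_0,\dots,\xi_{t-1}$. The process is killed when it leaves $\Omega^s$. This class covers every plan, feedback policy and residual in Eq. (1).

We say that $\Gamma(\delta)$ is a *compression bound* if, for every $T$ and $\alpha$, there is $v>0$ with the following property. For all $\delta$, every dithered process visits any $\delta$-set $E\subseteq\Omega^s$ with

$$|E|\le v\,\Gamma(\delta)^{-s}\tag{2}$$

before time $T$ with probability at most $\alpha$.

**Proposition 1 (Compression bounds).** The following are compression bounds.

- (a) $\Gamma=\delta^{-c}$, for every system.
- (b) $\Gamma=\log(1/\delta)$, if $c=k=1$.
- (c) $\Gamma=1$, including at $\delta=0$, if $c=1$ and $k\ge2$, or for almost every system in Theorem 2(3).
- (d) $\Gamma=\delta^{-\varepsilon}$ for every $\varepsilon>0$, if the system is thrust-vectored in $\mathbb R^3$.

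If $c=1$ and $d\gamma$ has rank at least two throughout $\overline\Omega$, then (c) holds with $v=\alpha^2/(CT^2)$.

Appendices A to D prove this proposition.

The certifier starts from a guess consisting of an estimate $\hat r(x)$ and a tolerance $\eta(x)\ge0$. Both must be $L$-Lipschitz, or merely Borel if $L=\infty$. They may come from earlier data, for example from a ForeReach envelope built with an untrusted bound much smaller than $L$.

**Algorithm 1 (Validated tube).**

1. Let $\delta$ be the largest grid size with $3L\sqrt n\,\delta\le\sigma$. If $L=\infty$, let $\delta=0$, which requires case (c).
2. Observe $N=\lceil v^{-1}\Gamma(\delta)^s\log(1/\beta)\rceil$ transitions at fresh independent uniform states in $\Omega^s$.
3. Abstain if $\|\tilde r_i-\hat r(z_i)\|>\eta(z_i)$ for some $i$.
4. Propagate a tube for the drift $f+\hat r$, with inputs in $u_t+\Xi$ and disturbances of norm at most $\eta(x)+2\sigma$.
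5. Certify if the tube lies in $\mathcal S$, and abstain otherwise.

**Theorem 4 (Containment).** Let $\Gamma$ be a compression bound and let $r$ be admissible. With probability at least $1-\beta$ over the sample, either Step 3 abstains or the following holds for all plans simultaneously. With probability at least $1-\alpha$, the target trajectory stays in the tube up to time $T$ or its exit from $\Omega^s$. If $\|r-\hat r\|\le\eta-\sigma$ everywhere, Step 3 never abstains.

*Proof.* Let $E$ be the union of the grid cubes that meet $\{\|r-\hat r\|>\eta+2\sigma\}$. For $\delta=0$, let $E$ be that set itself. The choice of $\delta$ gives $\|r-\hat r\|>\eta+\sigma$ on $E$, so any sample in $E$ causes abstention.

If $E$ violates Eq. (2), the sample misses it with probability at most $e^{-N|E|}\le\beta$. Otherwise every plan avoids $E$ with probability at least $1-\alpha$, and a trajectory that avoids $E$ obeys the disturbance bound of Step 4. The last assertion is the triangle inequality. ∎

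Take $\hat r=0$, $\eta=2\sigma$ and the exact reachable tube. By the clearance assumption, this proves every upper bound in Section 3.

**Corollary 1 (Adaptation to an unknown Lipschitz constant).** In case (c) of Proposition 1, there is a procedure without a declaration that has two properties. For every Borel residual, the probability that it returns a model whose tube with disturbance radius $5\sigma$ fails the containment guarantee of Theorem 4 is at most $\beta$. If the residual is $L_*$-Lipschitz, it returns a model after $O((1+L_*)^n)$ transitions.

*Proof.* In round $j\ge1$, observe one transition in each grid cube of side $2^{-j}$, and let $\hat r$ be the resulting piecewise constant function. Run Steps 2 and 3 with $\eta=3\sigma$ and $\beta2^{-j}$ in place of $\beta$. Stop at the first pass. A union bound gives the first property.

Once $L_*\sqrt n\,2^{-j}\le\sigma$, we have $\|r-\hat r\|\le2\sigma$ and the test passes. Round $j$ uses $2^{jn}+O(j)$ transitions. ∎

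## 5 Examples

Consider a mechanical system with inertia matrix $M(q)$ in which all joints but one are actuated. The normal to $\gamma(q)$ is then the column of $M(q)$ that belongs to the passive joint. The table applies our theorems to forward-Euler models under Assumption 1. The letters $a,b,b'$ denote positive physical constants.

| Model | $s$ | Normal to the input plane | $k$ | Order of $N(L)$ |
|---|---|---|---|---|
| Inertia-wheel pendulum | 2 | constant | 0 | $L^2$ |
| Unicycle | 1 | $(-\sin\theta,\cos\theta,0)$ | 1 | $\log L$ |
| Cart-pole | 2 | $(\cos\theta,a)$ | 1 | $(\log L)^2$ |
| Nonholonomic integrator | 1 | $(y,-x,1)$ | 2 | $1$ |
| Planar three-link arm, last joint passive | 2 | $(a+b\cos\theta_3+b'\cos(\theta_2+\theta_3),\ a+b\cos\theta_3,\ a)$ | 2 | $1$ |
| Quadrotor, away from gimbal lock | 2 | two missing inputs | 2 | $L^{o(1)}$, unbounded |

For the unicycle, squaring the declared bound changes the required data only by a constant factor. For the nonholonomic integrator, the Euler map is the exact sampled model and the rank is two everywhere, so the bound $CT^2\alpha^{-2}\log(1/\beta)$ applies.

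## 6 Related Work

**Certificates from declared or distributional information.** Set-membership and data-driven reachability methods extrapolate with a regularity bound (Milanese and Novara 2004; Alanwar et al. 2023; Huang et al. 2026), which may also be estimated statistically (Knuth et al. 2021). Conformal methods use rollouts (Ma et al. 2026), or an invariant measure together with Lipschitz propagation (Bakhtiaridoust, Baumann, and Deka 2026). The sampling step of Algorithm 1 is standard randomized verification (Tempo, Bai, and Dabbene 1997). When noise excites every direction, simulation lemmas transfer one-step accuracy to trajectories (Ross and Bagnell 2012). Proposition 1 supplies this transfer for singular transition laws and errors in unactuated directions.

**Information limits.** The closest work is the trilemma of Huang et al. (2026), whose hidden bump appears in our lower bound. Our positive results are consistent with it because they allow a prescribed risk. Liu et al. (2026) bound the number of independent trajectory samples needed to recover a reachable set. Our bounds concern noisy one-step queries, chosen adaptively, and their dependence on the declaration.

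**Kakeya estimates.** The one-step overlap estimate is Córdoba's (1977) $L^2$ argument. Positivity of measure for unions of planes goes back to Marstrand (1979) and Falconer (1980), and Oberlin (2006) treats restricted sets of directions. Our thin sets adapt the digit constructions of Sawyer (1987) and Keich (1999). Theorem 3 uses the theorem of Wang and Zahl (2025). The iteration in Appendix D resembles Tsujii's (2001) transversality method, and Appendix C uses the coefficient-ideal argument associated with Bautin (see Roytwarf and Yomdin 1997). Our contributions are the reductions in both directions between certification and these estimates, the control of repeated compression by an unknown residual, and the resulting rates.

## 7 Conclusion

For dithered control-affine systems with one missing input, the turning of the input plane decides whether a Lipschitz declaration has polynomial cost, has polylogarithmic cost, or can be omitted. The classification for two or more missing inputs remains incomplete here.

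The guarantees require an exact input matrix and an error that does not read the current input. They concern the discrete-time map (1), and another discretization of the same machine need not have that form. We have not optimized the constants, which deteriorate as the dither shrinks.

## Appendix A: From One Step to the Whole Trajectory

Given the past, $q_{t+s}$ lies in any fixed $\delta$-cube with probability $O(\delta^m)$. Since $x_0$ has bounded density, $x_t$ lies in any fixed $\delta$-cube with probability $O(\delta^{sm})$. This proves Proposition 1(a).

For the other cases, let $\mu$ be the image of Lebesgue measure on $\Omega$ under $\gamma$. Let $\Pi_V$ be the orthogonal projection onto a plane $V$, and let $\zeta$ be a standard Gaussian vector in $\mathbb R^d$. For $\phi\ge0$, define

$$\mathcal M\phi(V)=\sup_{a\in\mathbb R^d}\mathbb E\,\phi(a+\Pi_V\zeta).$$

The law of $G(q)\xi_t$ has uniformly bounded density and support in $\gamma(q)$. Hence every dithered process satisfies

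$$\mathbb E[\phi(q_{t+s})\mid x_0,\xi_0,\dots,\xi_{t-1}]\le C_0\,\mathcal M\phi(\gamma(q_t)).\tag{S1}$$

Integrals and suprema of this kind preserve upper semianalytic functions (Bertsekas and Shreve 1978, Chapter 7). All sets formed below are therefore universally measurable.

Call a subset of $\Omega$ or $\Omega^s$ *saturated* if membership depends on each configuration block only through $\gamma$. We use two conditions.

**(K)** There are Borel sets $D_j$ with $\mu(D_j)\to1$ such that, for every $\lambda>0$ and every $\delta$-set $A\subseteq\Omega$,
$$\mu\big(D_j\cap\{\mathcal M1_A>\lambda\}\big)\le C_{j,\lambda}\,\Gamma(\delta)\,|A|.$$

**(S)** As $|A|\to0$ over saturated sets $A\subseteq\Omega$, the function $\mathcal M1_A$ tends to zero in $\mu$-measure.

If (K) holds at $\delta=0$ with $\Gamma=1$, then (S) follows from it.

**Lemma S1.** If (K) and (S) hold and $\Gamma\gtrsim1$, then $\Gamma$ is a compression bound.

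*Proof.* For $E\subseteq\Omega^s$ and $y\in\Omega^{s-1}$, let $E_y=\{q':(y,q')\in E\}$, and put

$$\operatorname{Pre}_\lambda E=\{(q,y)\in\Omega^s:\mathcal M1_{E_y}(\gamma(q))>\lambda\}.$$

If $x_t=(q_t,y)$, then $x_{t+1}=(y,q_{t+s})$. Thus Eq. (S1) gives

$$\mathbb P(x_{t+1}\in E)\le C_0\lambda+\mathbb P(x_t\in\operatorname{Pre}_\lambda E).\tag{S2}$$

**Saturated sets.** If $E$ is saturated, so are its sections and $\operatorname{Pre}_\lambda E$. We have $|E_y|\le|E|^{1/2}$ outside a set of $y$ of measure at most $|E|^{1/2}$. By (S) and Fubini's theorem, $|\operatorname{Pre}_\lambda E|\to0$ as $|E|\to0$, for each fixed $\lambda$.

Induction with Eq. (S2) now shows that $\mathbb P(x_t\in E)\to0$ for each $t$, as $|E|\to0$ over saturated sets. The convergence is uniform over dithered processes.

**Grid sets.** Fix $\lambda$. By the previous step, we can choose $j$ such that the surviving process has $\gamma(q_t)\notin D_j$ with probability at most $\lambda$ at each $t\le T$. Starting from a $\delta$-set $E^{(0)}=E$, define

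$$E^{(i+1)}=\operatorname{Pre}_\lambda E^{(i)}\cap\{(q,y):\gamma(q)\in D_j\}.$$

For $i\le s$, membership in $E^{(i)}$ depends on the first $i$ blocks only through $\gamma$. If $\delta>0$, it depends on the remaining blocks only through their grid cubes. For $i<s$, the sections of $E^{(i)}$ are therefore $\delta$-sets, and (K) gives $|E^{(i+1)}|\le C_{j,\lambda}\Gamma|E^{(i)}|$.

With $i=\min(t,s)$, we obtain

$$\mathbb P(x_t\in E)\le s(C_0+1)\lambda+\mathbb P(x_{t-i}\in E^{(i)}),\qquad |E^{(i)}|\lesssim\Gamma^s|E|.$$

Either $t-i=0$ or $E^{(i)}$ is saturated. In both cases the last probability tends to zero with $\Gamma^s|E|$. Choose $\lambda$ and then $v$ so that the right side is at most $\alpha/T$ for all $t<T$. ∎

## Appendix B: Overlaps of Input Planes

Let $g_\delta$ be the density of $\delta\zeta$, and interpret $\phi*g_0$ as $\phi$. Put

$$K_\delta(V,V')=\det(\Pi_V+\Pi_{V'}+2\delta^2I)^{-1/2}.$$

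**Lemma S2.** Let $\phi\ge0$ be lower semicontinuous and square integrable, let $\delta\ge0$, and let $\nu$ be a finite measure on the Grassmannian. Then

$$\int\mathcal M(\phi*g_\delta)\,d\nu\le\|\phi\|_2\Big(\iint K_\delta\,d\nu\,d\nu\Big)^{1/2}.$$

*Proof.* Let $\delta>0$. By continuity, the supremum defining $\mathcal M$ may be restricted to rational translations. It therefore suffices to treat a measurable choice $a(V)$.

The integral for this choice is $\int\phi h$, where $h$ is the $\nu$-mixture of Gaussian densities with means $a(V)$ and covariances $\Pi_V+\delta^2I$. Two such densities have inner product at most $K_\delta(V,V')$. Apply the Cauchy–Schwarz inequality.

The case $\delta=0$ follows from Fatou's lemma, since $\phi\le\liminf_{\delta\to0}\phi*g_\delta$ and $K_\delta\le K_0$. ∎

Consequently, (K) holds whenever $\mu(D_j)\to1$ and

$$\sup_{V\in D_j}\int K_\delta(V,V')\,d\mu(V')\le C_j\Gamma(\delta).\tag{S3}$$

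Indeed, a $\delta$-set satisfies $1_A\lesssim1_{A^\delta}*g_\delta$ and $|A^\delta|\lesssim|A|$. For $\delta=0$, use open supersets of nearly the same measure instead. Apply Lemma S2 to the restriction of $\mu$ to $D=D_j\cap\{\mathcal M1_A>\lambda\}$. This gives $\lambda\mu(D)\lesssim(C_j\Gamma|A|\,\mu(D))^{1/2}$, which is (K).

**One missing input.** Let $c=1$ and $k\ge1$, and measure the distance between hyperplanes by their angle $\angle$. The eigenvalues of $\Pi_V+\Pi_{V'}$ other than $2$ are $1\pm\cos\angle$, so $K_\delta\lesssim(\delta+\angle)^{-1}$. Define

$$D_j=\{V:\mu(\text{ball}(V,\varepsilon))\le j\varepsilon^k\text{ for all }\varepsilon>0\}.\tag{S4}$$

By Vitali's covering lemma, the complement of $D_j$ is covered by balls whose radii satisfy $\sum\varepsilon_i^k\le5^k/j$. Thus the complement of $\bigcup_jD_j$ has zero $k$-dimensional Hausdorff measure. It is $\mu$-null because $\gamma$ has rank $k$ almost everywhere.

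Summing over dyadic ranges of the angle gives Eq. (S3). We obtain $\Gamma=\log(1/\delta)$ for $k=1$, and $\Gamma=1$ for $k\ge2$, including at $\delta=0$.

**Almost every system with $m>c$.** Suppose $V,V'$ are the graphs of bounded matrices $A,A'$, and put $\Delta=A-A'$. A Schur complement gives

$$\det\left[\binom IA\binom IA^{\!\top}+\binom I{A'}\binom I{A'}^{\!\top}\right]=2^{m-c}\det(\Delta\Delta^\top).$$

Hence $K_0\lesssim\det(\Delta\Delta^\top)^{-1/2}$.

Give the matrices $B_l$ in Theorem 2(3) independent standard Gaussian entries. For two configurations $q,q'$, the matrix $\Delta$ is a fixed matrix plus $\|q-q'\|$ times a standard Gaussian matrix. The quantity $\det(\Delta\Delta^\top)^{1/2}$ is the product of the distances of each row from the span of the earlier rows.

Given the earlier rows, each distance is the norm of a shifted isotropic Gaussian in dimension at least $m-c+1\ge2$. Its inverse has conditional mean $O(\|q-q'\|^{-1})$, uniformly in the shift. Therefore

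$$\mathbb E\det(\Delta\Delta^\top)^{-1/2}\lesssim\|q-q'\|^{-c}.$$

This is integrable on $\Omega^2$ because $c<d$. So $\iint K_0\,d\mu\,d\mu<\infty$ for almost every choice of the $B_l$. The sets $D_j=\{V:\int K_0(V,\cdot)\,d\mu\le j\}$ then satisfy Eq. (S3) with $\Gamma=1$. With Lemma S1, this completes Proposition 1(c).

**Thrust-vectored systems.** We use the following case of Theorem 1.2 of Wang and Zahl (2025). For every $\varepsilon>0$ there is an exponent $b$ such that the following holds for small $\delta$. If $\mathsf T_i$ are $\delta$-tubes of unit length in the unit ball of $\mathbb R^3$ with $\delta$-separated directions, and $Y_i\subseteq\mathsf T_i$ satisfy $|Y_i|\ge\lambda|\mathsf T_i|$, then

$$\Big|\bigcup_iY_i\Big|\ge\delta^\varepsilon\lambda^b\sum_i|\mathsf T_i|.$$

Let $A'\subseteq(0,1)^3$ be a $\delta$-set, and let $\Lambda(A',e)$ be the supremum of the lengths of its intersections with lines of direction $e$. Choose a maximal $\delta$-separated set of directions with $\Lambda>\lambda'$. For each, take a tube around a corresponding line and let $Y_i$ be its intersection with $(A')^\delta$. After a fixed rescaling, the theorem gives

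$$\operatorname{area}\{e:\Lambda(A',e)>\lambda'\}\le C_{\varepsilon,\lambda'}\,\delta^{-\varepsilon}|A'|.$$

For a $\delta$-set $A\subseteq\Omega$ with position sections $A_\vartheta$, and the plane $V$ with thrust direction $e$,

$$\mathcal M1_A(V)\le\int\Lambda(A_\vartheta,e)\,d\vartheta.$$

Since $\Lambda\le\sqrt3$, a value above $\lambda$ forces $\Lambda(A_\vartheta,e)>\lambda/2$ on a set of $\vartheta$ of measure at least $\lambda/4$. By Fubini's theorem, such directions have area $O(\delta^{-\varepsilon}|A|)$.

The measure $\mu$ has a density with respect to area. Taking $D_j$ to be the set where this density is at most $j$ proves (K). A saturated set restricts only the attitude, so $\mathcal M1_A\le|A|$ and (S) holds. Lemma S1 gives Proposition 1(d).

## Appendix C: Input Planes Cannot Be Compressed

The next lemma, with Appendices A and B, proves Proposition 1(b).

**Lemma S3.** If $c=k=1$, then (S) holds.

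*Proof.* Fix $\lambda>0$, and let $A$ be saturated with $|A|\to0$.

**The singular set.** Let $Z=\{q\in\overline\Omega:d\gamma(q)=0\}$. This compact set lies in a proper analytic set, hence in countably many smooth hypersurfaces. Distinct hyperplanes overlap in sets of zero $m$-dimensional measure, so only countably many hyperplanes meet $Z$ in positive measure.

For every plane $V$ not parallel to one of these, $\mathcal M1_{Z^\varepsilon}(V)\to0$ as $\varepsilon\to0$. Otherwise nearly maximizing translations would stay bounded, and a limit of them would give a hyperplane parallel to $V$ that meets $Z$ in positive measure.

Since $\mu$ has no atoms, we can fix $\varepsilon$ so that $\mu\{\mathcal M1_{Z^\varepsilon}>\lambda\}$ is as small as desired. It remains to treat $A\setminus Z^\varepsilon$.

**Localization.** Take $q_*\in\overline\Omega\setminus Z^\varepsilon$ and a hyperplane through $q_*$. Choose orthonormal coordinates $(z,b)\in\mathbb R^m\times\mathbb R$, centered at $q_*$, in which this hyperplane is $b=0$. On a small ball $W$ around $q_*$, the constant rank theorem writes $\gamma$ as a function of one analytic function $\theta$ with $\nabla\theta\ne0$.

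Saturation gives $A\cap W=\theta^{-1}(I_A)\cap W\cap\Omega$, where $I_A=\theta(A\cap W)$. The image under $\theta$ of Lebesgue measure on $W\cap\Omega$ is equivalent to Lebesgue measure on an interval. Thus $|I_A|\to0$, and we can choose open sets $I\supseteq I_A$ with $|I|\to0$.

Nearby hyperplanes are parametrized by an offset and a slope, $\tau=(b,p)$. On them, $\theta$ restricts to

$$h_\tau(z)=\theta(z,b+p\cdot z),\qquad \|z\|<\varrho,\quad\|\tau\|<\varrho.$$

The radius $\varrho$ is chosen below, independently of $A$. By compactness, finitely many such windows cover all pairs consisting of a point of $\overline\Omega\setminus Z^\varepsilon$ and a hyperplane through it. So there is $\lambda'>0$ such that, whenever $\mathcal M1_{A\setminus Z^\varepsilon}(V)>\lambda$, some translate of $V$ satisfies

$$|\{z:h_\tau(z)\in I\}|>\lambda'\tag{S5}$$

in one of the windows.

We show that the slopes satisfying Eq. (S5) are covered by balls whose radii sum to $O(|I|)$. By Eq. (S4), the corresponding planes then have measure at most $1-\mu(D_j)+O(j|I|)$ for every $j$, which proves the lemma.

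If $\nabla_z\theta(q_*)\ne0$, choose $\varrho$ so that one partial derivative of $h_\tau$ is bounded away from zero. The left side of Eq. (S5) is then $O(|I|)$, so there are no such slopes when $|I|$ is small. We may therefore assume $\partial_b\theta\ne0$ throughout the window.

**A compact family of profiles.** Expand

$$h_\tau(z)-h_\tau(0)=\sum_{\mathbf i\ne0}c_{\mathbf i}(\tau)z^{\mathbf i}.$$

The local ring of analytic germs in $(\tau,z)$ is Noetherian. The ideal generated by all the $c_{\mathbf i}$ is therefore generated by those in a finite index set $F$, which we take to include the first-order indices. The left side belongs to this ideal modulo every power of the maximal ideal. By Krull's intersection theorem it belongs to the ideal, so

$$h_\tau(z)-h_\tau(0)=\sum_{\mathbf i\in F}c_{\mathbf i}(\tau)\,g_{\mathbf i}(\tau,z).$$

Choose $\varrho$ so that the $g_{\mathbf i}$ are bounded and holomorphic on the complex balls of radius $2\varrho$. Put $w_\tau=\max_{\mathbf i\in F}|c_{\mathbf i}(\tau)|$.

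For $w_\tau>0$, the profiles $(h_\tau-h_\tau(0))/w_\tau$ are uniformly bounded and holomorphic. Each has a Taylor coefficient of modulus one with index in $F$. By Montel's theorem, their closure is compact in $C^1(\{\|z\|\le\varrho\})$ and consists of nonconstant analytic functions.

Each such function has nonzero gradient almost everywhere. Outside a set of measure $\lambda'/2$, its domain is covered by finitely many cubes on each of which one partial derivative is bounded away from zero. The same cubes work on a $C^1$-neighborhood of the function. By compactness there is $\lambda''>0$ such that, for every profile, sets of length at most $\lambda''$ have preimages of measure at most $\lambda'$.

Consequently, Eq. (S5) implies

$$|I\cap J_\tau|\ge\lambda''w_\tau,\tag{S6}$$

where $J_\tau$ is the interval with center $h_\tau(0)$ and radius $Cw_\tau$, and $C\ge\lambda''$ bounds all profiles. If $w_\tau=0$, then $h_\tau$ is a constant in the open set $I$. In that case replace $w_\tau$ by a small positive number for which Eq. (S6) holds.

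**Counting slopes.** The vector

$$\nabla h_\tau(0)=\nabla_z\theta(0,b)+p\,\partial_b\theta(0,b)$$

has norm $O(w_\tau)$, and $b\mapsto\theta(0,b)=h_\tau(0)$ is bi-Lipschitz. Hence there is a fixed Lipschitz curve $\pi$ with $\|p-\pi(h_\tau(0))\|\lesssim w_\tau$.

Vitali's lemma selects disjoint intervals $J_{\tau_i}$ such that every $J_\tau$ arising from Eq. (S5) meets one with $w_{\tau_i}\ge w_\tau/2$. The slope of $\tau$ then lies within $O(w_{\tau_i})$ of $\pi(h_{\tau_i}(0))$. By Eq. (S6) and disjointness, $\sum_iw_{\tau_i}\le|I|/\lambda''$. This is the required covering. ∎

## Appendix D: A Bound Uniform in Time

We prove the last assertion of Proposition 1. Suppose $c=1$ and $d\gamma$ has rank at least two throughout $\overline\Omega$. By compactness, every ball of radius $\varepsilon$ has $\mu$-measure $O(\varepsilon^2)$.

Split $K_0\lesssim1/\angle$ at angle $\varepsilon$. The far part is $O(1/\varepsilon)$, and the near part has integral $O(\varepsilon)$ in either variable. For $\psi\ge0$ on $\Omega$, Schur's test gives

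$$\iint K_0(\gamma(q),\gamma(q'))\,\psi(q)\psi(q')\,dq\,dq'\lesssim\varepsilon^{-1}\|\psi\|_1^2+\varepsilon\|\psi\|_2^2.$$

Let $\phi\ge0$ be continuous with compact support. After renaming $\varepsilon$, Lemma S2 shows that for every $\varepsilon>0$,

$$\int_\Omega\mathcal M\phi(\gamma(q))\,\psi(q)\,dq\le\|\phi\|_2\big(C_\varepsilon\|\psi\|_1+\varepsilon\|\psi\|_2\big).$$

Take $\psi=\psi_\phi:=(\mathcal M\phi\circ\gamma-C_\varepsilon\|\phi\|_2)_+$. The left side then equals $\|\psi\|_2^2+C_\varepsilon\|\phi\|_2\|\psi\|_1$. Hence

$$\mathcal M\phi\circ\gamma\le C_\varepsilon\|\phi\|_2+\psi_\phi,\qquad\|\psi_\phi\|_2\le\varepsilon\|\phi\|_2.\tag{S7}$$

For $1\le j\le s$, let $H_j(t)$ be the $L^2$ norm of the density of the last $j$ blocks of the surviving state $x_t$. Put $H_0(t)=1$. Test the law at time $t+1$ against a continuous compactly supported $\phi(y,q')\ge0$, and apply Eqs. (S1) and (S7) to each section $\phi(y,\cdot)$.

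The first term of Eq. (S7) is a function of the last $j-1$ blocks of $x_t$, with $L^2$ norm at most $C_\varepsilon\|\phi\|_2$. The second is a function on $\Omega^s$ with norm at most $\varepsilon\|\phi\|_2$. Therefore

$$H_j(t+1)\le C_0C_\varepsilon H_{j-1}(t)+C_0\varepsilon H_s(t).$$

By induction on $t$, all these densities exist and have finite norms. Put $\bar H_j=\max_{t\le T}H_j(t)$. Induction on $j$ gives $\bar H_j\le C'_\varepsilon+\varepsilon\bar H_s$ for every $\varepsilon>0$, with $C'_\varepsilon$ independent of $T$ and of the process.

Taking $j=s$ and $\varepsilon=1/2$ bounds $\bar H_s$ by a constant $C'$. Any measurable $E$ is then visited before time $T$ with probability at most $C'T|E|^{1/2}$. ∎

## Appendix E: Proofs of the Lower Bounds

Fix a ball $U\subset\mathbb R^m$ that contains all the sets $u_t+\Xi$.

**Lemma S4 (Hiding an unsafe residual).** There are $\kappa,L_0>0$ with the following property. Let $\Omega'\subseteq\Omega$ satisfy $|\Omega\setminus\Omega'|\le\kappa$, and let a bounded set $B$ contain a translate of $G(q)U$ for every $q\in\Omega'$. Then, for $L\ge L_0$,

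$$N(L)\gtrsim|B^{1/L}|^{-s},$$

with a constant independent of $B$.

*Proof.* We construct a random residual $r_1+r_2$. The value of $\kappa$ is fixed at the end.

**The small part.** Put $h=\sigma/\sqrt d$. Let $\operatorname{saw}:\mathbb R\to[-h/2,h/2]$ be $h$-periodic, $O(1/\kappa)$-Lipschitz and equal to the identity on $[-(1-\kappa)h/2,(1-\kappa)h/2]$. We apply it to vectors coordinatewise.

Divide $\Omega$ into $J$ equal coarse cubes of side at most $\kappa$. Give them independent uniform shifts $\omega_1,\dots,\omega_J\in[0,h)^d$. Refine this grid to one of side $\delta$. Let $\chi:\Omega\to[0,1]$ be $O(1/(\kappa\delta))$-Lipschitz, vanish on the fine grid faces, and equal one outside a set of measure $O(\kappa)$.

In each fine cube $Q$ that meets $\Omega'$, choose $q_Q\in Q\cap\Omega'$ and a vector $a_Q$ with $a_Q+G(q_Q)U\subseteq B$. Put $a_Q=0$ for the other cubes. If the first block $q$ of $x$ lies in $Q$ and in coarse cube $j$, define

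$$r_1(x)=\chi(q)\operatorname{saw}\big(a_Q+\omega_j-f(x)\big).$$

Then $\|r_1\|\le\sigma$. Suppose that $q\in\Omega'$, that $\chi(q)=1$, and that each coordinate of the argument lies in the identity range of $\operatorname{saw}$ modulo $h$. The next configuration under $r_1$ then lies in

$$S_j=\omega_j+B^{C\delta}+h\mathbb Z^d.$$

**The large part.** Let $E$ be the union of the products $S_{j_0}\times\dots\times S_{j_{s-1}}$ over tuples of distinct indices. Define

$$r_2(x)=\mathbf b\,\big(1-\operatorname{dist}(x,E)/\delta\big)_+.$$

The fixed vector $\mathbf b$ is chosen so large that, under $r_1+r_2$, every state in $E\cap\Omega^s$ leaves $\Omega^s$ in one step. The sum $r_1+r_2$ is $O_\kappa(1/\delta)$-Lipschitz. For large $L$, it is therefore admissible with some $\delta\asymp1/L$.

Any fixed point of $\mathbb R^d$ belongs to $S_j^\delta$ with probability at most

$$p:=h^{-d}|B^{(C+1)\delta}|\lesssim|B^{1/L}|.$$

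The shifts are independent, so any fixed state has $r_2\ne0$ with probability at most $J^sp^s$.

**The residual is usually unsafe.** Run the system with $r_1$ alone. It stays in $\mathcal S$ by the clearance assumption. Exclude the following events, whose probabilities are taken over the shifts, the initial state and the dither.

- Two of $q_0,\dots,q_{s-1}$ share a coarse cube, or one of them lies outside $\Omega'\cap\{\chi=1\}$. This has probability $O(\kappa)$, because $x_0$ has bounded density.
- The coarse cubes are distinct, but at some $t<s$ the argument of $\operatorname{saw}$ misses the identity range. Each step uses a fresh uniform shift, so this has probability at most $sd\kappa$.
- One of $q_0,\dots,q_{s-1}$ lies in $\bigcup_jS_j^\delta$. This has probability at most $sJp$.

Outside these events, $r_2(x_t)=0$ for $t<s$ and $x_s\in E$. The trajectory under $r_1+r_2$ is thus the same through time $s$, and it is unsafe at time $s+1\le T$. By Markov's inequality, the shifts produce a residual of risk at most $\alpha$ with probability at most

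$$\frac{C_1\kappa+sJp}{1-\alpha},$$

where $C_1$ does not depend on $\kappa$.

**Indistinguishability.** Let the observation noise be $-r_1(z_i)$, so that the certifier sees $r_2(z_i)$. Compare this with its run on the zero residual with zero noise, using the same internal randomness. The queries of that run are independent of the shifts. With $N$ queries, the two runs therefore differ with probability at most $NJ^sp^s$. Soundness and informativeness give

$$1-\beta\le\beta+\frac{C_1\kappa+sJp}{1-\alpha}+NJ^sp^s.$$

Choose $\kappa$ with $C_1\kappa\le(1-\alpha)(1-2\beta)/2$. Then either $Np^s\gtrsim1$ or $p\gtrsim1$. We also have $N\ge1$, because the constant residual $\mathbf b$ is admissible and unsafe. In both cases $N\gtrsim p^{-s}$. ∎

**Lemma S5 (Thin sets).** Let $\Omega'\subset\Omega$ be a compact set on which $d\gamma$ has rank $k\le c$. For every small $\delta$, there is a bounded set $B$ that contains a translate of $G(q)U$ for each $q\in\Omega'$ and satisfies

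$$|B^\delta|\lesssim\begin{cases}\delta^{c-k},&k<c,\\ (\log(1/\delta))^{-1/c},&k=c.\end{cases}$$

*Proof.* By the constant rank theorem and compactness, it suffices to treat, after a rotation, a family

$$\{(z,A(\theta)z):\|z\|\le R\},\qquad\theta\in[0,1]^k,$$

where $A$ is a smooth $c\times m$ matrix. If $k<c$, take the union of these pieces. A $\delta$-net of parameters covers its $\delta$-neighborhood by $O(\delta^{-k})$ sets of volume $O(\delta^c)$.

Let $k=c$. Divide the parameter cube into cubes of side $\varepsilon\asymp\sqrt\delta$. On one of them, write $\theta=\theta_0+\varepsilon\tau$ with $\tau\in[0,1]^k$, so that

$$A(\theta)=A(\theta_0)+\varepsilon\sum_{l=1}^k\tau_lA_l+O(\delta).$$

The rows of $A_1,\dots,A_k$ span a subspace $W$ of dimension at most $c^2$. For small $\rho$, choose points $z_1,\dots,z_{i_*}\in W$, with $i_*\lesssim\rho^{-c^2}$, that are $\rho$-dense in the ball of radius $R+1$ in $W$ and have consecutive distances at most $\rho$. Put $z_i=z_{i_*}$ for $i>i_*$.

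Expand $\tau_l=\sum_{i\ge1}2^{-i}\tau_{li}$ in binary. Translate the piece with parameter $\theta$, in its last $c$ coordinates, by $-\varepsilon\sum_{i,l}2^{-i}\tau_{li}A_lz_i$. Its height over $z$ becomes

$$A(\theta_0)z+\varepsilon\sum_{i,l}2^{-i}\tau_{li}A_l(\Pi_Wz-z_i)+O(\delta).$$

Fix $z$ with $\|z\|\le R+1$, and choose $i_0\le i_*$ with $\|\Pi_Wz-z_{i_0}\|\le\rho$. The terms with $i\le i_0$ give at most $2^{ci_0}$ possible sums. The remaining terms have total size

$$\lesssim\varepsilon\sum_{i>i_0}2^{-i}(i-i_0+1)\rho\lesssim\varepsilon\rho\,2^{-i_0}.$$

Take $\rho=C'(\log(1/\delta))^{-1/c^2}$, with $C'$ so large that $2^{-i_*}\ge\delta^{1/4}$. Then $\delta\lesssim\varepsilon\rho2^{-i_0}$. The slice over $z$ of the $\delta$-neighborhood of these pieces is covered by $2^{ci_0}$ balls in $\mathbb R^c$ of radius $O(\varepsilon\rho2^{-i_0})$. Its measure is $O(\varepsilon^c\rho^c)$.

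Integrating over $z$ and summing over the $\varepsilon^{-c}$ parameter cubes gives $|B^\delta|\lesssim\rho^c$. ∎

**Completion of Theorems 1 to 3.** The set where $d\gamma$ has rank $k$ is open and has full measure. It therefore contains a compact set $\Omega'$ with $|\Omega\setminus\Omega'|\le\kappa$. Lemmas S4 and S5, with $\delta=1/L$, give the lower bounds in Theorem 2.

For $c=1$, these are the lower bounds in Theorem 1 for $k\le1$. For $k\ge2$, the lower bound is $N(L)\ge1$. Since $N(\infty)\ge N(L)$, we have $N(\infty)=\infty$ whenever $k\le c$. If $m=1$, the Grassmannian has dimension $d-1=c$, so this case always applies.

For a thrust-vectored system, Theorem 2(2) gives $N(L)\to\infty$. Finally, let $B_0\subset\mathbb R^\ell$ be any Besicovitch set. The product of a fixed dilate of $B_0$ with a large ball in $\mathbb R^{d-\ell}$ contains a translate of every $G(q)U$. Lemma S4 gives

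$$|B_0^{1/L}|\gtrsim N(L)^{-1/s}.$$

If $N(L)=L^{o(1)}$, then $|B_0^\delta|=\delta^{o(1)}$, which is the last assertion of Theorem 3. ∎
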